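# The Price of a Fixed Matrix: Stable Recovery from a Union of Affine Subspaces with Few Spare Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal can be recovered from $m=d+r$ Gaussian observations, with probability $2/3$, to a squared error of order $(m/r)N^{2/r}$ times its squared distance from a given union of $N$ affine subspaces of dimension $d$. We ask how much better other measurements can do. For $r\ge\log m$ and $N\ge m/r$, we construct a union for which no nonadaptive random matrix and no estimator improves this factor by more than an absolute constant. We then show that adaptivity removes the term $m/r$ once $r$ is polylogarithmic in $Nd$: for every union, $d+(\varepsilon^{-1}\log Nd)^{O(1)}$ adaptive noiseless observations give the factor $1+\varepsilon$. Computational cost is not considered.**

## I. Introduction

Consider an unknown signal $x\in\mathbb R^n$ that is believed to lie near a union of affine subspaces (UAS)
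$$\mathcal U=\bigcup_{i=1}^N\mathcal V_i,\qquad \dim\mathcal V_i\le d .$$
We observe $y=Ax\in\mathbb R^m$, and we call $r=m-d\ge1$ the number of *spare* observations. A randomized measurement rule together with an estimator is *$K$-stable* for $\mathcal U$ if, for every $x$, the inequality
$$\|\hat x-x\|^2\le K\operatorname{dist}^2(x,\mathcal U)\tag{1}$$
holds with probability at least $2/3$.

Reeves [1], extending work with Donoho [2], showed that one spare Gaussian observation already makes constrained least squares stable. The constant $C_{m,d,N}$ in that result has order
$$\frac mr\cdot N^{2/r}.\tag{2}$$
The second factor is the cost of choosing a subspace. The first comes from the poor conditioning of a nearly square Gaussian matrix. It is present even for $N=1$, where measuring along the subspace gives $K=1$. One might therefore hope to remove it by designing the measurements for $\mathcal U$.

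Earlier work does not decide this. Guarantees of the form (1) are known as instance optimality in probability [3]. For sparse vectors, Price and Woodruff [4] prove lower bounds against all random matrices, and Indyk, Price and Woodruff [5] show that $O(\varepsilon^{-1}k\log\log(n/k))$ adaptive observations give the factor $1+\varepsilon$. These results count observations only up to constant factors, so they do not locate $m-d$. The lower bounds for general models in [6] require one matrix to work for all signals simultaneously, which is a much stronger demand than (1).

We prove two results.

- **No matrix improves the Gaussian constant.** For $r\ge\log m$ and $N\ge m/r$, the product (2) is the optimal worst-case order among all nonadaptive schemes. The hard model is a discrete–continuous mixture with block structure.
- **Adaptive measurements need almost no spare observations.** For every UAS model, polylogarithmically many spare observations give $K=1+\varepsilon$. No assumption is made on the angles between the subspaces, the ambient dimension, or the size of $x$.

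## II. Main Results

A scheme is *nonadaptive* if $A$ is drawn independently of $x$, from a distribution that may depend on $\mathcal U$. It is *adaptive* if each row may also depend on earlier observations. We call affine subspaces *flats*. The letters $c,C$ denote positive absolute constants.

We repeatedly use the volume bound
$$\mathbb P\big[\|g-a\|^2\le tk\big]\le(et)^{k/2},\qquad g\sim\mathcal N(0,I_k),\ a\in\mathbb R^k.\tag{3}$$
In upper bounds we may assume $n>m$. We may also enlarge every flat to dimension exactly $d$, since this only decreases distances.

The benchmark is the following form of the result of [1]. We include a proof in our normalization.

**Proposition 1** (Gaussian measurements [1]). *With an i.i.d. Gaussian matrix, least squares over $\mathcal U$ is $K$-stable for $K=C(m/r)N^{2/r}$.*

*Proof:* Let $A$ have standard entries, and put $\sigma_i=\operatorname{dist}(x,\mathcal V_i)$. By Gaussian regression theory, the fit on $\mathcal V_i$ has squared residual $\sigma_i^2X_i$ and squared error $\sigma_i^2B_i$, where
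$$X_i\sim\chi^2_r,\qquad B_i\sim1+\chi^2_d/\chi^2_{r+1},\tag{4}$$
and the three chi-square variables are independent. The beta integral gives
$$\mathbb EB_i^{r/2}=\frac{\Gamma(\frac12)\Gamma(\frac{m+1}2)}{\Gamma(\frac{r+1}2)\Gamma(\frac{d+1}2)}\le(Cm/r)^{r/2}.$$
By (3), $\mathbb P[rB_i/X_i>t]\le(Cm/(rt))^{r/2}$. Take $t$ to be a large multiple of (2), and let $*$ index a nearest flat. With probability at least $2/3$, we have $X_*\le6r$ and $rB_i/X_i\le t$ for all $i$. The selected index then has squared error $\sigma_i^2B_i\le\sigma_*^2X_*B_i/X_i\le6t\sigma_*^2$. ∎

**Theorem 1** (Every nonadaptive scheme). *Let $m>d\ge0$, $N\ge1$, and $b=\min\{N,1+\lfloor d/(2r)\rfloor\}$. There is a union of at most $N$ flats of dimension $d$ in $\mathbb R^{d+2r}$ for which every nonadaptive $K$-stable scheme with $m$ observations has*
$$K\ge c\,b\,(N/b)^{2/r}.$$
*In particular, if $r\ge\log m$, then $K\ge c\min\{N,m/r\}\,N^{2/r}$.*

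The second statement follows from the first because $b\ge\frac13\min\{N,m/r\}$ and $b^{2/r}\le m^{2/r}\le e^2$.

**Theorem 2** (Adaptive recovery). *Let $d,N\ge1$ and $\varepsilon,\delta\in(0,1)$. For every union of $N$ flats of dimension at most $d$, there is an adaptive scheme that takes at most*
$$d+\Big(\frac C\varepsilon\log\frac{2Nd}\delta\Big)^{36}$$
*noiseless linear observations and, for every $x$, satisfies (1) with $K=1+\varepsilon$ with probability at least $1-\delta$.*

To compare the theorems, take $N=d$, fix $\varepsilon$, and let $r$ be a large power of $\log d$. The adaptive constant is $1+\varepsilon$, while the best worst-case nonadaptive constant has order $d/r$. Equivalently, a bounded constant costs order $d$ spare observations without adaptivity, and polylogarithmically many with it.

Some dependence on $\log N$ must remain.

**Proposition 2.** *For all $m>d\ge0$ and $N\ge1$, some union of at most $N$ flats of dimension $d$ forces $K\ge cN^{1/r}$ for every adaptive scheme.*

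*Proof:* Let $\mathcal U=\mathbb R^d\times\mathcal C$, where $\mathcal C$ is a net with at most $N$ points and mesh $3\sqrt{20r}\,N^{-1/(2r)}$ for the ball of radius $\sqrt{20r}$ in $\mathbb R^{2r}$. For standard Gaussian $x$, we have $\operatorname{dist}^2(x,\mathcal U)\le180rN^{-1/r}$ with probability at least $0.9$. Given any $m$ adaptive observations, $x$ is a standard Gaussian on a flat of dimension at least $r$. By (3), the squared error exceeds $cr$ with probability at least $0.9$. ∎

**TABLE I.** Worst-case stability constants with $m=d+r$ observations.

| measurements | bound on $K$ | condition |
|---|---|---|
| Gaussian [1] | $\le C(m/r)N^{2/r}$ | none |
| any nonadaptive | $\ge c\min\{N,m/r\}N^{2/r}$ | $r\ge\log m$ |
| best adaptive | $\le1+\varepsilon$ | $r\ge(C\varepsilon^{-1}\log 2Nd)^{36}$ |
| any adaptive | $\ge cN^{1/r}$ | none |

## III. A Hard Example of the UAS Model

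Choose $b$ disjoint blocks of $2r$ coordinates in $\mathbb R^{d+2r}$, and a codebook of $M=\lfloor N/b\rfloor$ vectors in $\mathbb R^{2r}$. Let $\mathcal U$ consist of the signals in which some block equals a codeword. The remaining $d$ coordinates are free.

### A. A codebook that is hard for every projection

**Lemma 1.** *Let $r'=\lceil r/2\rceil$. There is an absolute $c_0>0$ such that, for all $r$ and $M$, some codebook has the following property. Let $\xi$ be a uniformly chosen codeword plus standard Gaussian noise. For all orthogonal subspaces $E,F\subset\mathbb R^{2r}$ of dimensions $r,r'$, and all measurable $\psi:E\to F$,*
$$\mathbb P\big[\|P_F\xi-\psi(P_E\xi)\|^2\le c_0rM^{2/r}\big]\le0.1 .$$

*Proof:* We make Wyner's soft-covering argument [7] uniform over projections. Put $\kappa=10^{-3}$ and $R=M^{1/r}/C_1$, where $C_1$ is a large constant. If $\kappa R<1$, take all codewords to be zero and apply (3). Otherwise, draw them independently from $\mathcal N(0,R^2I)$.

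For an orthogonal matrix $O$, let $Y_1$ be the first $r$ coordinates of $O\xi$. Let $Y_2$ be the next $r'$ coordinates, with independent Gaussian noise added to raise the noise variance to $\kappa^2R^2$. Write $q_O$ for the density of $(Y_1,Y_2)$ given the codebook. Its mean $q$ is a product Gaussian density that does not depend on $O$.

If $\phi$ is the standard normal density and $\gamma\sim\mathcal N(0,v)$, then $\int(\mathbb E\,\phi(y-\gamma)^2)^{1/2}dy=(2v+1)^{1/4}$. Bounding the variance of $q_O$ pointwise therefore gives
$$\mathbb E\|q_O-q\|_1\le M^{-1/2}(2R^2+1)^{r/4}(2\kappa^{-2}+1)^{r'/4}\le\Big(\frac3{\kappa C_1}\Big)^{r/2}\le0.01 .$$
Changing one codeword changes $\|q_O-q\|_1$ by at most $2/M$. By McDiarmid's inequality, this norm exceeds $0.02$ with probability at most $e^{-cM}$.

With probability at least $1/2$, the codewords have average length at most $3R\sqrt r$. In that case $\|q_O-q_{O'}\|_1\le3R\sqrt r\,\|O-O'\|$. The orthogonal group has an operator-norm net of mesh $(300R\sqrt r)^{-1}$ and size at most $(CR\sqrt r)^{4r^2}$. Since $M=(C_1R)^r$, a union bound for large $C_1$ yields a codebook with $\|q_O-q\|_1\le0.03$ for all $O$.

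Now align $O$ with $E$ and $F$. The added noise has length at most $10\kappa R\sqrt{r'}$ with probability at least $0.99$. Under $q$, the vector $Y_2$ is independent of $Y_1$. So (3) bounds the probability that $\|Y_2-\psi(Y_1)\|\le11\kappa R\sqrt{r'}$ by $0.02$. Hence $\|P_F\xi-\psi(P_E\xi)\|\le\kappa R\sqrt{r'}$ has probability at most $0.06$. ∎

### B. Proof of Theorem 1

Choose a block $i$ uniformly. Put $\xi$ in that block, and put $Tg$ in the other coordinates, where $g$ is standard Gaussian and $T\to\infty$. With probability at least $0.95$, the resulting signal has $\operatorname{dist}^2(x,\mathcal U)\le40r$.

Fix the randomness of the scheme. By revealing more information if necessary, assume that $A$ has rank $m$, so that $\mathcal K=\ker A$ has dimension $r$. Let $\Pi_i$ be the projection onto block $i$. As in the null-space argument of [3], we use a trace bound, namely $\sum_i\operatorname{tr}(\Pi_iP_{\mathcal K})\le r$. At least nine tenths of the blocks therefore satisfy $\operatorname{tr}(\Pi_iP_{\mathcal K})\le10r/b$. Fix such a block.

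If $\Pi_i$ is not injective on $\mathcal K$, then $x$ has an $\mathcal N(0,T^2)$ component independent of $Ax$. The probability of any fixed error bound then tends to zero.

Otherwise, fewer than $r/2$ squared singular values of $\Pi_i|_{\mathcal K}$ exceed $20/b$. Hence there is $F\subset\Pi_i\mathcal K$ of dimension $r'$ such that
$$\|P_Fk\|^2\le(20/b)\|k\|^2\qquad(k\in\mathcal K).$$
Let $E$ be the orthogonal complement of $\Pi_i\mathcal K$ within the block. Write $\xi=P_E\xi+\Pi_ik$ with $k\in\mathcal K$. Then
$$x=P_E\xi+k+v,\qquad v=Tg-(I-\Pi_i)k .$$
Thus $Ax$ is a function of $(P_E\xi,v)$, and so is $\hat k=P_{\mathcal K}(\hat x-P_E\xi-v)$. Moreover,
$$\|\hat x-x\|^2\ge\|\hat k-k\|^2\ge\frac b{20}\|P_F\hat k-P_F\xi\|^2 .$$
As $T\to\infty$, the total variation distance between $(\xi,v)$ and the independent pair $(\xi,Tg)$ tends to zero. Lemma 1 therefore applies in the limit.

Averaging over the blocks, and over the scheme's randomness by the reverse Fatou lemma, gives
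$$\limsup_{T\to\infty}\ \mathbb P\big[\|\hat x-x\|^2\le c_0brM^{2/r}/20\big]\le0.2 .$$
A $K$-stable scheme has squared error at most $40Kr$ with probability greater than $0.6$. Hence $K\ge c_0bM^{2/r}/800$. Since $M\ge N/(2b)$, the theorem follows. ∎

## IV. Adaptive Recovery

The scheme maintains a list of flats. When the flats nearly share a direction, it measures that direction. Otherwise it takes a small Gaussian sample and deletes some distant flats. The sample is then used a second time, to lower the dimension of every remaining flat, so it does not consume spare observations.

Put
$$L=\lceil C_0\varepsilon^{-1}\log(2Nd/\delta)\rceil,\qquad s=L^{30},\qquad\eta=L^{-7},$$
where $C_0$ is large compared with all other constants. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-L}$ given the past.

The current list is $(\mathcal V_i)_{i\in S}$. Let $P_i$ be the projection onto the direction space of $\mathcal V_i$, and let $Q_i=I-P_i$. Write $z_i$ for $x$ minus its projection onto $\mathcal V_i$. Put $\sigma_i=\|z_i\|$ and $\sigma_*=\min_{i\in S}\sigma_i$.

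### A. Slicing

Suppose that $Gx$ has been observed, where $G$ has $k$ rows and $GP_i$ has rank $k$. To *slice* $\mathcal V_i$ is to replace it by $\{y\in\mathcal V_i:Gy=Gx\}$. This lowers its dimension by $k$. The new nearest point to $x$ is $x-z_i+(GP_i)^+Gz_i$. With primes denoting new values,
$$\sigma_i'^2=\sigma_i^2+\|(GP_i)^+Gz_i\|^2,\qquad \|Q_i'y\|^2=\|Q_iy\|^2+\|(GP_i)^+GQ_iy\|^2\quad(y\in\ker G).\tag{5}$$

**Lemma 2.** *Let $G$ have $k$ independent $\mathcal N(0,\Lambda)$ rows, where $\Lambda\preceq I$, $\operatorname{tr}(\Lambda P_i)\ge U$ and $L\le k\le U/100$. For any fixed matrix $B$, w.h.p. $GP_i$ has rank $k$ and*
$$\|(GP_i)^+GB\|_F^2\le(Ck/U)\|B\|_F^2 .$$

*Proof:* By Gordon's inequality [8] and Gaussian concentration, the $k$th singular value of $GP_i$ is at least $\sqrt{U-1}-\sqrt k-\sqrt{2L}\ge\sqrt U/2$ with probability at least $1-e^{-L}$. A chi-square tail bound gives $\|GB\|_F^2\le Ck\|B\|_F^2$ w.h.p. ∎

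### B. Stages and weights

A *stage* begins with flats of a common dimension $d_0>L^{34}$ and with $W=\{0\}$. The subspace $W$ collects the directions measured directly during the stage. Put
$$d_W=\dim\mathcal V_i-\dim W,\qquad\omega_i=\operatorname{tr}(P_WQ_i).$$
Every observation will decrease $d_W$ by one. The quantity $\omega_i$ records how far $W$ is from being parallel to $\mathcal V_i$. The stage ends when $d_W\le d_0/2$ or a single flat remains.

Define levels $\lambda_j=2^{j-\ell}$ for $0\le j\le\ell$, with $\ell$ chosen so that $s/d_0\le\lambda_0<2s/d_0$. Then $1\le\ell<L$.

For a probability vector $p$ on $S$, let $H$ be the compression of $\sum_ip_iQ_i$ to $W^\perp$, with eigenvalues $h_1\le h_2\le\cdots$. For $0\preceq Z\preceq P_{W^\perp}$, define the cost
$$\begin{aligned}\varphi_j(Z,i)&=s+\operatorname{tr}(ZQ_i)+\lambda_j\operatorname{tr}\big((P_{W^\perp}-Z)P_i\big)\\&=s+(1+\lambda_j)\operatorname{tr}(ZQ_i)+\lambda_j(d_W-\operatorname{tr}Z+\omega_i).\end{aligned}\tag{6}$$
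The second form uses $\operatorname{tr}(P_{W^\perp}P_i)=d_W+\omega_i$. One can view $Z$ as a guess for the unmeasured directions of the flats. The cost charges both wrong inclusions and omissions. Set
$$\Phi_j(p)=\min_Z\sum_ip_i\varphi_j(Z,i)=s+\sum_a\min\{h_a,\lambda_j(1-h_a)\}.$$
Every minimizer is the identity on the eigenspaces of $H$ below $\lambda_j/(1+\lambda_j)$, and zero on those above.

We measure progress by the potential
$$\Psi=\max_p\Big\{-\sum_ip_i\log p_i+\sum_ip_i\frac{\omega_i}s+\sum_j\log\frac{\Phi_j(p)}s\Big\}.$$
It combines ideas from multiplicative weights [9] and from the Kiefer–Wolfowitz theory of optimal design [10]. All three terms are nonnegative, and initially $\Psi\le L^2$. We will maintain $\Psi\le2L^2$. Taking $p$ to be a point mass then shows that
$$\omega_i\le2L^2s\qquad(i\in S).\tag{7}$$
From now on, $p$ is the maximizer for the current state, and $\Phi_j=\Phi_j(p)$.

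**Lemma 3.** *There are minimizers $Z_j$ such that the numbers*
$$\theta_i=\omega_i/s+\sum_j\varphi_j(Z_j,i)/\Phi_j$$
*satisfy $\theta_i\le\Psi+\ell+1\le3L^2$. Moreover, consider any new state with $S'\subset S$, and any matrices $Z_j'$ admissible for it. Define $\theta_i'$ from these, keeping the old denominators $\Phi_j$. Then*
$$\Psi'-\Psi\le\log\sum_{i\in S'}p_ie^{\theta_i'-\theta_i}.\tag{8}$$

*Proof:* The objective is concave, and the entropy term forces $p_i>0$. By Danskin's theorem, the supergradients of $\Phi_j$ are the vectors $(\varphi_j(Z,i))_i$ with $Z$ a minimizer. The optimality condition therefore supplies minimizers for which $p_i\propto e^{\theta_i}$. Since $\sum_ip_i\varphi_j(Z_j,i)=\Phi_j$, it follows that
$$\Psi=\log\sum_ie^{\theta_i}+\sum_j\big(\log(\Phi_j/s)-1\big).$$
This proves the bound on $\theta_i$.

In the new state, bound each minimum by its value at $Z_j'$, and use $\log t\le\log\Phi_j+t/\Phi_j-1$. Maximizing entropy plus a linear function shows that $\Psi'$ is at most the same expression with $S'$ and $\theta'$. Subtracting gives (8). ∎

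### C. Direct steps

If $h_1<\lambda_0/2$, measure a corresponding unit eigenvector $a$ and add it to $W$.

We have $Z_ja=a$ for all $j$, so we may take $Z_j'=Z_j-aa^T$. Then $\theta_i'-\theta_i\le\|Q_ia\|^2/s$, and (8) gives $\Psi'-\Psi\le2h_1/s<2/d_0$. The direct steps of a stage therefore raise $\Psi$ by at most $2$ in total.

### D. Test steps: estimating the distances

Now suppose that $H\succeq\lambda_0/2$ on $W^\perp$.

*The center.* We use least trimmed squares [11]. Define
$$f(y)=\min\Big\{\sum_ip_i'\operatorname{dist}^2(y,\mathcal V_i):\ 0\le p'\le p,\ \sum_ip_i'=1-\lambda_0/8\Big\}.$$
Let $x_0$ minimize $f$ over the known flat $x+W^\perp$. Put $u=x-x_0$ and $f=f(x)$.

The entrywise minimum $p''$ of the optimal weights at $x$ and at $x_0$ omits mass at most $\lambda_0/4$. Also, $Q_iu$ is the difference of the residuals of $x$ and $x_0$ from $\mathcal V_i$. Thus $\frac12u^THu\le\sum_ip_i''\|Q_iu\|^2\le2f+2f(x_0)$. We obtain
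$$u^THu\le8f,\qquad\sigma_*^2\le2f.\tag{9}$$

*The covariances.* Let $\Lambda_j=\min\{1,2H/\lambda_j\}$ on $W^\perp$, in the sense of functional calculus, and let it vanish on $W$. Put
$$U_j=\sum_{a\le d_W}\min\{1,2h_a/\lambda_j\},\qquad\beta_j=\lambda_jU_j .$$
Ky Fan's minimum principle gives $\operatorname{tr}(\Lambda_jP_i)\ge U_j$ for **every** $i$. The sequence $U_j$ is nonincreasing, $\beta_{j+1}\le2\beta_j$, and $\beta_j\ge d_W\lambda_0\ge s/2$.

Write $\bar\omega=\sum_ip_i\omega_i$. The identity $\sum_a(1-h_a)=d_W+\bar\omega$ gives $\sum_{a>d_W}(1-h_a)=\sum_{a\le d_W}h_a+\bar\omega$. Splitting the sum for $\Phi_j$ at $d_W$ and using (7), we find
$$\Phi_j\le s+2\beta_j+\bar\omega\le CL^2\beta_j .$$
Lemma 3 then gives $\varphi_j(Z_j,i)\le CL^4\beta_j$ for all $i$ and $j$.

For $1\le j\le\ell$, let $Y_j$ be the span of the eigenvectors of $Z_j$ with eigenvalue at least $1/2$. Put $Y_0=\{0\}$ and $Y_{\ell+1}=W^\perp$. The description of the minimizers shows that these spaces are nested, and that $\Lambda_j$ is the identity on $W^\perp\ominus Y_j$.

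Let $\Pi_j$ project onto $Y_{j+1}\ominus Y_j$, and put $M_i=Q_i-\Pi_\ell$. Then
$$\|\Pi_jM_i\|_F^2\le CL^4\beta_j\qquad(0\le j\le\ell).\tag{10}$$
Indeed, for $j<\ell$ the left side is $\operatorname{tr}(\Pi_jQ_i)\le2\operatorname{tr}(Z_{j+1}Q_i)$. For $j=\ell$ it is $\operatorname{tr}(\Pi_\ell P_i)\le2\operatorname{tr}((P_{W^\perp}-Z_\ell)P_i)$.

*The observations.* A *test of depth $J$*, where $0\le J\le\ell$, uses two independent matrices $G_j,\tilde G_j$ for each $j\le J$. Each has
$$k_j=\lceil\eta\lambda_JU_j\rceil\ge\eta s/2$$
independent $\mathcal N(0,\Lambda_j)$ rows. When $J=\ell$, the test also uses a matrix $G^\circ$ with $k_\ell$ independent Gaussian rows of covariance $\Lambda_\ell-\Pi_\ell/2$. Within one step, a deeper test reuses all rows of the shallower tests. Define
$$\rho^2=\max_{j\le J}\frac{\lambda_j}{\lambda_J}\,u^T\Lambda_ju\le\frac{16f}{\lambda_J},\tag{11}$$
where the inequality follows from (9).

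**Lemma 4.** *For each fixed $J$, the test yields estimates $\hat\rho$ and $\hat\sigma_i$ such that, for each $i$, w.h.p. $\rho^2/2\le\hat\rho^2\le2\rho^2$ and*
$$|\hat\sigma_i-\sigma_i|\le\begin{cases}\sigma_i/L+2\rho,&J<\ell,\\(\sigma_i+\rho)/L,&J=\ell.\end{cases}$$

*Proof:* Since $x_0$ is known, we observe $G_ju$. To obtain $\hat\rho$, replace $u^T\Lambda_ju$ in (11) by $\|G_ju\|^2/k_j$.

For the distances we use a second-moment estimator, of the kind that estimates signal strength from fewer samples than dimensions [12], [13]. Put
$$\bar u=\sum_{j\le J}\Pi_ju,\qquad\hat u=\sum_{j\le J}\frac1{k_j}\Pi_jG_j^TG_ju=\bar u+\xi,$$
and define $\tilde u=\bar u+\tilde\xi$ in the same way from the $\tilde G_j$. Let $o_i=z_i-Q_iu$, which is the known residual of $x_0$, and let $\bar z_i=Q_i\bar u+o_i$. Then $\|\bar z_i-z_i\|\le\|u-\bar u\|\le\rho$, and $\bar z_i=z_i$ when $J=\ell$.

Set $\tau_j^2=u^T\Lambda_ju/k_j\le\rho^2/(\eta\beta_j)$. For fixed $y$, the variable $\langle y,\Pi_j\xi\rangle$ is an average of $k_j\ge L$ independent centered products of Gaussians. By Bernstein's inequality, its $L$th moment norm is at most $C\sqrt L\,\tau_j\|y\|$. The inequalities of Minkowski and Markov then give, for any fixed matrix $B$,
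$$\|B\Pi_j\xi\|\le C\sqrt L\,\tau_j\|B\|_F\quad\text{w.h.p.}\tag{12}$$
Apply (12) first to $\tilde\xi$ and then, conditionally, to $\xi$. With (10), this yields
$$|\xi^TM_i\tilde\xi|\le\sum_{j,j'}CL\,\tau_j\tau_{j'}\,L^2\sqrt{\min\{\beta_j,\beta_{j'}\}}\le\frac{CL^5\rho^2}{\eta\sqrt s}=\frac{C\rho^2}{L^3}.$$
It also yields $|\langle y,\xi+\tilde\xi\rangle|\le L^{-3}\rho\|y\|$ for any fixed $y$.

For $J<\ell$, we have $\Pi_\ell\xi=0$, and we take
$$\hat D_i=\langle Q_i\hat u+o_i,\,Q_i\tilde u+o_i\rangle=\|\bar z_i\|^2+\langle\bar z_i,\xi+\tilde\xi\rangle+\xi^TM_i\tilde\xi .$$
For $J=\ell$, we add $\nu-\langle\Pi_\ell\hat u,\Pi_\ell\tilde u\rangle$ to this inner product, where $\nu=2(\|G_\ell u\|^2-\|G^\circ u\|^2)/k_\ell$. The result is
$$\hat D_i=\|z_i\|^2+\langle z_i-\Pi_\ell u,\,\xi+\tilde\xi\rangle+\xi^TM_i\tilde\xi+\big(\nu-\|\Pi_\ell u\|^2\big).$$
Here $\|\Pi_\ell u\|\le\rho$, and w.h.p. the last term has magnitude at most $C\rho^2\sqrt{L/k_\ell}$.

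In both cases $\big|\hat D_i-\|\bar z_i\|^2\big|\le(\|\bar z_i\|^2+\rho^2)/L^2$. Take $\hat\sigma_i=\max\{\hat D_i,0\}^{1/2}$. ∎

### E. Test steps: deleting and slicing

A test of depth $J<\ell$ *marks* the indices with $\hat\sigma_i>2\min_{i'}\hat\sigma_{i'}+10\hat\rho$. By Lemma 4, it never marks a nearest flat, and it marks every index with $\sigma_i>3\sigma_*+24\rho$. By (9) and (11), it therefore marks every index with
$$\sigma_i^2>t_J:=101^2f/\lambda_J .$$

At depth $\ell$ there are two cases.

- If $\min_i\hat\sigma_i\ge\hat\rho/100$, the test *selects* a minimizing index and marks all the others. In this case $\rho\le C\sigma_*$, so the selected flat has distance at most $(1+C/L)\sigma_*$. This case always occurs when $f=0$.
- Otherwise, it marks the indices with $\hat\sigma_i>\hat\rho/50$. No nearest flat is marked. Every index with $\sigma_i>\rho/10$ is marked, and by (11) this includes every index with $\sigma_i^2>t_\ell:=f/2$.

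Run the tests for $J=0,1,\dots$, and stop at the first one that selects an index or marks $p$-mass at least $\lambda_J/L^2$.

Such a depth exists. Otherwise $f>0$, and $\pi_J=p\{i:\sigma_i^2>t_J\}<\lambda_J/L^2$ for all $J$. In particular $\pi_0<\lambda_0/8$, so
$$f=\int_0^{t_0}\big(p\{i:\sigma_i^2>t\}-\lambda_0/8\big)_+\,dt\le\frac f2+\sum_{J=1}^{\ell}\pi_Jt_{J-1}\le\frac f2+\frac{C\ell f}{L^2}<f,$$
which is a contradiction.

Delete the indices marked at the stopping depth $J$. Then slice the remaining flats by every matrix of that test, one at a time, in order of decreasing $j$. We analyze this for each fixed $J$ and $i$. A union bound covers the dependence of the stopping depth and the deletions on the data.

When a matrix of level $j$ is reached, at most $CL\eta U_j\le U_j/4$ dimensions have been removed in this step. Its covariance lies between $\Lambda_j/2$ and $I$. Hence Lemma 2 applies with $U=U_j/4$, and its factor $Ck/U$ is at most $C\eta\lambda_J$.

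Whenever we slice by a matrix $G$ with $k$ rows, replace each $Z\in\{Z_0,\dots,Z_\ell\}$ in the analysis by
$$Z'=Z^{1/2}(I-\Theta)Z^{1/2},$$
where $\Theta$ projects onto the range of $Z^{1/2}G^T$. Then $0\preceq Z'\preceq Z$, $GZ'=0$, and $\operatorname{tr}Z'\ge\operatorname{tr}Z-k$. In particular, $d_W-\operatorname{tr}Z$ does not increase. Note also that $W\subset\ker G$.

Apply (5) and Lemma 2 with $B=z_i$, $B=Q_iP_W$ and $B=Q_iZ^{1/2}$. Over the whole step, each of $\sigma_i^2$, $\omega_i$ and $\operatorname{tr}(Z_jQ_i)$ grows by a factor at most $1+\zeta$, where
$$\zeta=CL\eta\lambda_J .\tag{13}$$
By (6), each cost $\varphi_j$ grows by at most $\zeta(2\varphi_j+\omega_i)$. Therefore $\theta_i'-\theta_i\le(\ell+2)\zeta\theta_i\le C\lambda_J/L^3$. If no index was selected, (8) now gives
$$\Psi'-\Psi\le-\frac{\lambda_J}{L^2}+\frac{C\lambda_J}{L^3}\le-\frac{\lambda_J}{2L^2}.\tag{14}$$
A selection ends the stage and raises $\Psi$ by at most $1$. Thus $\Psi\le L^2+3\le2L^2$ throughout the stage, as required.

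### F. Proof of Theorem 2

Since $\Psi\ge0$, inequality (14) shows that the values $\lambda_J$ of the test steps in a stage sum to at most $CL^4$. By (13), all their slices together increase $\sigma_*^2$ by a factor at most $1+C/L^2$. A selection costs a further factor $1+C/L$.

It remains to use the direct observations. At the end of the stage, let $W_i$ be spanned by the eigenvectors of the compression of $Q_i$ to $W$ with eigenvalue at most $1/L$. Then $\dim W_i\ge\dim W-L\omega_i$.

Slice $\mathcal V_i$ by a matrix $G$ whose rows form an orthonormal basis of $W_i$. This needs no new observations. The squared singular values of $GP_i$ are at least $1-1/L$, and $\|Gz_i\|^2\le\sigma_i^2/L$. By (5), $\sigma_i^2$ grows by a factor at most $1+2/L$. By (7), the new flats have dimension at most
$$d_1=d_W+2L^{33}.$$

The stage has thus used $d_0-d_W=d_0-d_1+2L^{33}$ observations, and has increased $\sigma_*^2$ by a factor at most $1+C/L$. If several flats remain, then $d_1\le0.6\,d_0$, and we enlarge them all to dimension $d_1$.

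Repeat until one flat remains or the dimension is at most $L^{34}$. This takes at most $1+2\log d$ stages. Then finish as follows.

- If one flat remains, measure a basis of its direction space and output the projection of $x$ onto the flat.
- Otherwise, use Gaussian least squares with $L^{35}$ spare observations. By (4) and chi-square concentration, w.h.p. the squared error is at most $(1+C/L)\sigma_*^2$.

The observation counts telescope to at most $d+2L^{34}+L^{35}\le d+L^{36}$. The error factor is at most $(1+C/L)^{2+2\log d}\le1+\varepsilon$.

There are at most $3d$ steps, and each uses at most $CN(\ell+1)^3$ high-probability statements. The probability that any of them fails is at most $CNd^4e^{-L}\le\delta$. To respect the budget on that event too, the scheme halts if it is about to exceed $d+L^{36}$ observations or cannot continue. ∎

## V. Discussion

The two factors in the Gaussian constant (2) behave differently. The conditioning factor $m/r$ cannot be avoided by any nonadaptive design once there are about $m/r$ flats. It disappears under adaptive measurement once $r$ is polylogarithmic in $Nd$. A cost for choosing among the flats remains in both settings.

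Theorem 1 concerns the worst union with given parameters, and particular models may be easier. Theorem 2 is informative when $\log N$ is below a small power of $d$, so it does not improve the bounds for the exponentially large models in [1]. It also assumes exact observations, with all error arising from model mismatch.

We have not optimized the exponent $36$. It remains open whether $d+O(\log N)$ adaptive observations always give a bounded stability constant, which would match Proposition 2.
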